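\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}
\title{Asymptotic confidence intervals for $R^2$ with heavy-tailed covariates:
the exact range of dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Guedj and Taupin obtained a model-free asymptotic confidence
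interval for the multiple correlation coefficient $R^2$, for a fixed number
$p$ of covariates having moments of order 4. We keep moments of order 4 for
the response and the residual only, and we let $p$ grow with the sample size
$n$. When the linear combinations of the covariates have moments of order
$b\in[2,4)$, we prove that confidence intervals of length $O(n^{-1/2})$ exist
if and only if $p=O(n^{(4b-8)/(3b-4)})$. In this whole range we construct an
interval with exact asymptotic level and the same asymptotic length as in
fixed dimension. We also show that, among the dimensions $p=o(n)$, the interval
based on the empirical $R^2$ is valid if and only if $p=O(n^{1-2/b})$.
\end{abstract}

\section{Introduction}

Consider a response $Y$ and a vector $X=(X^{(1)},\ldots,X^{(p)})^t$ of
covariates, all square integrable. We suppose that $\Var(Y)>0$ and that the
$d=p+1$ coordinates of $Z=(1,X^t)^t$ are linearly independent in
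$\mathbb L^2$. Write $\alpha^tZ$ for the best linear predictor of $Y$, and
$\eps=Y-\alpha^tZ$ for the residual. The share of the variance of $Y$ that this
predictor accounts for is
$$
R^2=1-\frac{\E(\eps^2)}{\Var(Y)}\,.
$$
Our aim is a confidence interval for $R^2$, computed from $n$ independent
copies of $(Y,X)$, with no model linking $Y$ to $X$.

The closest work is that of Dedecker, Guedj and Taupin \cite{DGT}. In the
spirit of White \cite{W}, they prove that the empirical coefficient
$\widehat R^2$ is asymptotically normal, and they deduce a confidence interval.
In their result $p$ is fixed, and $Y$ and all the covariates have moments of
order 4.

We determine exactly how many covariates can be allowed when their fourth
moments may be infinite. Suppose that $Y$ and $\eps$ have moments of order 4,
and that the linear combinations of the covariates have moments of order
$b\in[2,4)$, uniformly in the sense of Assumption \ref{A}. Put
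\begin{equation}\label{exponents}
\kappa=1-\frac2b\,,\qquad \gamma=\frac{4b-8}{3b-4}\,.
\end{equation}
Our main result (Corollary \ref{main}) is that valid intervals of length
$O(n^{-1/2})$ exist if and only if $p=O(n^\gamma)$. There is no logarithmic gap.
The interval of \cite{DGT} remains valid up to $p=O(n^\kappa)$, and no further.
With three moments, for instance, it works up to $n^{1/3}$ covariates, the
interval constructed here works up to $n^{4/5}$, and no method goes beyond
$n^{4/5}$.

Earlier results in growing dimension are mostly of two kinds. The first kind
allows $p$ to be proportional to $n$, under structural assumptions such as an
independent components model; see for instance Zheng, Jiang, Bai and He
\cite{ZJBH}. The second kind is model-free. Kong and Valiant \cite{KV} estimate
the residual variance with error $O(\sqrt{p+n}/n)$ when the covariance of $X$ is
known and the fourth moments are bounded. An unknown inverse Gram matrix can be
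handled by higher order influence functions (Robins et al.\ \cite{RLTV}, Liu et
al.\ \cite{LMNR}), with recent developments in \cite{LLGL} and \cite{CK}. For
linear contrasts of $\alpha$, Chang, Kuchibhotla and Rinaldo \cite{CKR} reach
$p=o(n^{2/3})$, up to logarithms, with twelve moments on the covariates. To our
knowledge, the model-free problem with fewer than four moments has not been
treated, and the two thresholds \eqref{exponents} are new for $R^2$.

Several ingredients of our construction are borrowed. We multiply two residuals
obtained from independent samples, which is the double cross-fitting of Newey
and Robins \cite{NR} (see also \cite{MBKW}). We clip residuals at a level
depending on $n$, as in adaptive Huber regression \cite{SZF}, and we invert the
Gram matrix by a Neumann series, as in \cite{LMNR}. The additional idea is that
\emph{the estimator of $\alpha$ used at an observation depends on the leverage
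of this observation}: the larger the leverage, the stronger the clipping. The
two levels are tied along a hyperbola, which recalls the hyperbolic truncation
of basis expansions in \cite{RLTV}.

Section \ref{Sec2} recalls the interval of \cite{DGT} and three standard
inequalities. Section \ref{Sec3} extends this interval to $p=O(n^\kappa)$. The
new interval is defined and studied in Section \ref{Sec4}. Section \ref{Sec5}
shows that both conditions on the dimension are necessary.

\section{Previous known results}\label{Sec2}

This section fixes the notation and collects the results that we use. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\preceq$ for the order on symmetric matrices. If $\phi$ is a function of one
observation, $P\phi$ is its expectation, $\|\phi\|_q=(P|\phi|^q)^{1/q}$, and
$\Pn_I\phi$ is its average over the observations indexed by $I$. When $\phi$
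also depends on other data, these data are held fixed in $P\phi$ and
$\|\phi\|_q$.

\subsection{The interval based on the empirical coefficient}

Let
$$
\psi=\frac{(1-R^2)(Y-\E Y)^2-\eps^2}{\Var(Y)}\,,\qquad V=\E(\psi^2)\,,
$$
and let $\widetilde Y_i=Y_i-\overline Y$ and
$S_Y^2=n^{-1}\sum_i\widetilde Y_i^2$. Given statistics $w=(w_1,\ldots,w_n)$
meant to approximate $(\eps_1^2,\ldots,\eps_n^2)$, define
$$
\widehat R^2(w)=1-\frac{1}{nS_Y^2}\sum_{i=1}^nw_i\,,\qquad
\widehat V(w)=\frac1{nS_Y^4}\sum_{i=1}^n
\Big((1-\widehat R^2(w))\widetilde Y_i^2-w_i\Big)^2 .
$$
With $z$ the standard normal quantile of order $1-\tau/2$, let
$$
\mathrm{CI}(w)=\Big[\widehat R^2(w)-z\sqrt{\widehat V(w)/n}\,,\
\widehat R^2(w)+z\sqrt{\widehat V(w)/n}\,\Big].
$$

Let $\widehat\eps_i$ be the least squares residuals. For
$w_i=\widehat\eps_i^{\,2}$, the statistic $\widehat R^2(w)$ is the empirical
coefficient $\widehat R^2$, and $\widehat V(w)$ is the variance estimator of
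\cite[Proposition 3.3]{DGT}. Indeed, in the notation of that paper,
$\widehat{\mathbf B}$ maps $[\widehat\theta:\widehat\alpha]$ to
$S_Y^{-2}[\widehat\alpha:\widehat\alpha]$. With
$\widehat U_i=\widetilde Y_i-\widehat\eps_i$, their estimator is therefore the
mean square of the numbers
$$
S_Y^{-2}\big(\widehat U_i\widehat\eps_i+
\widetilde Y_i(\widehat U_i-\widehat R^2\widetilde Y_i)\big)
=S_Y^{-2}\big((1-\widehat R^2)\widetilde Y_i^2-\widehat\eps_i^{\,2}\big).
$$
The same computation identifies their limiting variance with $V$. Corollary 3.1
of \cite{DGT} thus says that $\mathrm{CI}(\widehat\eps^{\,2})$ has asymptotic
level $1-\tau$ for every fixed law with $V>0$ and
$Y,X^{(1)},\ldots,X^{(p)}\in\mathbb L^4$.

\subsection{Three inequalities}

If $\phi$ is real or vector valued, $1\le q\le2$, and $I$ has $m$ elements, then
\begin{equation}\label{vbe}
\E|(\Pn_I-P)\phi|\le 2m^{1/q-1}\|\phi\|_q\,.
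\end{equation}
This inequality of von Bahr--Esseen type follows by symmetrization, which bounds
the left side by
$2m^{-1}\E(\sum_I|\phi_i|^2)^{1/2}\le2m^{-1}\E(\sum_I|\phi_i|^q)^{1/q}$.

Next, let $H_1,\ldots,H_m$ be i.i.d.\ symmetric $d\times d$ matrices with
$0\preceq H_i\preceq L\,\Id$ and $\E H_i\succeq\lambda\,\Id$. The matrix Chernoff
inequality \cite[Theorem 1.1]{T} gives, for $0<x<1$,
\begin{equation}\label{chernoff}
\Pr\Big(\lambda_{\min}\Big(\frac1m\sum_{i=1}^mH_i\Big)\le(1-x)\lambda\Big)
\le d\exp\Big(-\frac{x^2m\lambda}{2L}\Big).
\end{equation}

Finally, the singular values of an $m\times p$ standard Gaussian matrix lie
within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$
\cite[Corollary 5.35]{Ver}.

\section{Asymptotic distribution and confidence interval for $R^2$ in growing
dimension}\label{Sec3}

We state our moment assumption, give a general criterion for the validity of
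$\mathrm{CI}(w)$, and apply it to the least squares residuals. From now on the
dimension $p=p_n$ and the law of $(Y,X)$ may depend on $n$.

\begin{Assumption}\label{A}
For a given $b\in[2,4)$, the following conditions hold.
\begin{enumerate}
\item The variables $(Y-\E Y)^4/\Var(Y)^2$ and $\eps^4/\Var(Y)^2$ are uniformly
integrable as $n$ varies.
\item There is a constant $K$ such that $\|u^tZ\|_b\le K\|u^tZ\|_2$ for all $n$
and all $u\in\R^d$. If $b=2$, the variables $(u^tZ)^2/\|u^tZ\|_2^2$ are uniformly
integrable as $n$ and $u\ne0$ vary.
\item $\liminf_{n\to\infty}V>0$.
\end{enumerate}
\end{Assumption}

A sequence of laws satisfying Assumption \ref{A} is called
\emph{$b$-admissible}. Since our results hold along all such sequences, they
hold uniformly over classes of laws with a common constant $K$, a common modulus
of uniform integrability and a common positive lower bound on $V$.

All our intervals are unchanged by invertible affine transformations of $X$ and
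of $Y$. In the proofs of Sections \ref{Sec3} and \ref{Sec4} we therefore assume
that $\E Y=0$, $\Var(Y)=1$ and $\E(ZZ^t)=\Id$. The letter $C$ denotes constants
independent of $n$. We set
$$
s=\frac34-\frac1b\in\Big[\frac14,\frac12\Big),\qquad\text{so that}\qquad
2s=\kappa+\frac12\quad\text{and}\quad\gamma=\frac\kappa s\,.
$$
The inequalities of Minkowski and H\"older give, for every event $S$,
\begin{equation}\label{holder}
\|Z\|_b\le K\sqrt d\,,\qquad \|P(ZZ^t\one_S)\|\le K^2P(S)^\kappa .
\end{equation}

\begin{Lemma}\label{criterion}
Suppose that Assumption \ref{A} holds, and that
\begin{equation}\label{crit}
\sum_{i=1}^n(w_i-\eps_i^2)=o_P(\sqrt n)\,,\qquad
\sum_{i=1}^n(w_i-\eps_i^2)^2=o_P(n)\,.
\end{equation}
Then
\begin{equation}\label{concl}
\sqrt{n/V}\,\big(\widehat R^2(w)-R^2\big)\xrightarrow{\ \mathcal L\ }
\mathcal N(0,1)\qquad\text{and}\qquad
\widehat V(w)/V\xrightarrow{\ P\ }1\,.
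\end{equation}
Hence $\mathrm{CI}(w)$ contains $R^2$ with probability tending to $1-\tau$, and
its length is $(2z+o_P(1))\sqrt{V/n}$.
\end{Lemma}

\pf{Lemma \ref{criterion}}
We have $S_Y^2=1+o_P(1)$, $n\overline Y^2=O_P(1)$ and
\begin{equation}\label{identity}
nS_Y^2\big(\widehat R^2(w)-R^2\big)
=\sum_i\psi_i-(1-R^2)\,n\overline Y^2-\sum_i(w_i-\eps_i^2)\,.
\end{equation}
The variable $\psi$ is centered and $\psi^2$ is uniformly integrable. Lindeberg's
theorem gives the first convergence, and the weak law of large numbers gives
$n^{-1}\sum_i\psi_i^2=V+o_P(1)$. Since $\sum_iY_i^4=O_P(n)$, the vector with
coordinates $(1-\widehat R^2(w))\widetilde Y_i^2-w_i-\psi_i$ has norm
$o_P(\sqrt n)$, by \eqref{crit} and the first convergence. The second
convergence follows. \qed

\begin{Proposition}\label{plugin}
Under Assumption \ref{A}, if $p=O(n^\kappa)$, then \eqref{concl} holds for
$w_i=\widehat\eps_i^{\,2}$.
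\end{Proposition}

\begin{Remark}
Take $b=2$ and a fixed law with $V>0$. The interval of \cite{DGT} is then valid
as soon as $Y,\eps\in\mathbb L^4$, the covariates being only square integrable.
This contains \cite[Corollary 3.1]{DGT}. It also contains the case $V>0$ of the
central limit theorem \cite[Proposition 3.2]{DGT}. Indeed, for centered $Y$ and
$U=Y-\eps$, the assumption of that proposition puts $U\eps$ and $Y(U-R^2Y)$ in
$\mathbb L^2$. As $V>0$ forces $0<R^2<1$, these two quadratic forms in $(U,\eps)$
vanish together only at the origin. So $U^2+\eps^2\in\mathbb L^2$.
\end{Remark}

\pf{Proposition \ref{plugin}}
Let $\Pn$ be the average over the whole sample. The variables $(u^tZ)^2$,
$|u|=1$, are uniformly integrable, and $P(|Z|^2>Ld)\le1/L$. Hence
$P(ZZ^t\one_{|Z|^2\le Ld})\succeq\frac34\Id$ for a large constant $L$. By
\eqref{chernoff}, $\Pn(ZZ^t)\succeq\frac12\Id$ with probability tending to 1.

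Recall that $P(Z\eps)=0$, and split $\eps$ at a level $x$. We apply \eqref{vbe}
with $q=2$ to the bounded part, and with $1/q=1/b+1/4=1-s$ to the other part:
$$
\E|\Pn(Z\eps)|\le2x\sqrt{d/n}+2K\sqrt d\,n^{-s}\|\eps\one_{|\eps|>x}\|_4\,.
$$
Since $s<1/2$ and $x$ is arbitrary, this expectation is $o(\sqrt d\,n^{-s})$.
Put $f_i=\eps_i-\widehat\eps_i$ and $Q=\sum_if_i^2$. The vector $(f_i)$ is the
orthogonal projection of $(\eps_i)$ on the columns of the design matrix, so
$$
Q=n\,\Pn(Z\eps)^t\,\big(\Pn(ZZ^t)\big)^{-1}\,\Pn(Z\eps)
=o_P(d\,n^{1-2s})=o_P(\sqrt n)\,.
$$
Now $\sum_i(\widehat\eps_i^{\,2}-\eps_i^2)=-Q$ and
$\sum_i(\widehat\eps_i^{\,2}-\eps_i^2)^2\le2Q^2+8Q\max_i\eps_i^2$. As
$\max_i\eps_i^2=O_P(\sqrt n)$, Lemma \ref{criterion} applies. \qed

\section{A confidence interval for $p=O(n^\gamma)$}\label{Sec4}

We now replace the squared residuals by statistics that satisfy \eqref{crit} in
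much larger dimension. For $b=2$ one has $\gamma=\kappa=0$, so we assume in this
section that $2<b<4$.

\subsection{Construction}

Let
$$
T=n^{1/(4s)},\qquad t_*=\frac{T^2}{n}=n^{1-\gamma},\qquad
a=\frac{1-\gamma}4,\qquad c=\frac{a\kappa}2,\qquad J=\lceil1/c\rceil,
$$
and let $\ell=\lceil\log_2(n/T)\rceil$ and $t_l=2^{-l}T$ for $0\le l\le\ell$.

Cut the sample into two halves. We define $w_i$ for the indices $i$ of one half
$I$; the other $w_i$ are obtained by exchanging the halves. From the complement
of $I$ we take $3J+3$ disjoint blocks of size $m=\lfloor n/(6J+6)\rfloor$. Below,
$\Pn$ denotes the average over a block that has not been used before.

\medskip\noindent{\it Step 1.} Let $\widetilde\mu$ and $\widetilde\sigma$ be the
empirical mean and standard deviation of $Y$ on the first block. For $t>0$, let
$[x]_t$ be the point of
$[-\widetilde\sigma t^{1/4},\widetilde\sigma t^{1/4}]$ closest to $x$. From the
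same block take $\nu=\lceil n^a\rceil$ disjoint groups of size
$\lfloor m/\nu\rfloor$, and let $G_j$ be the average of $ZZ^t$ on group $j$. Put
$$
\Omega_0=\frac1\nu\sum_{j=1}^\nu G_j^{-1}\,,\qquad
\Lambda=\Lambda(Z)=\Big(\frac{Z^t\Omega_0Z}{d}\Big)^{b/2}.
$$
If some $G_j$ is singular, set $\Omega_0=0$. The variable $\Lambda$ measures the
leverage of an observation.

\medskip\noindent{\it Step 2.} Starting from
$\widetilde\alpha_0=(\widetilde\mu,0,\ldots,0)^t$, compute
$$
\widetilde\alpha_j=\widetilde\alpha_{j-1}
+\Omega_0\,\Pn\big(Z\,[Y-Z^t\widetilde\alpha_{j-1}]_{t_*}\big),
\quad 1\le j\le J,\qquad\text{and put }\widetilde\alpha=\widetilde\alpha_J\,.
$$

\noindent{\it Step 3.} Compute
$$
\Omega_j=\Omega_0+
\big(\Id-\Omega_0\,\Pn(ZZ^t\one_{\Lambda\le\sqrt n})\big)\,\Omega_{j-1},
\quad1\le j\le J,\qquad\text{and put }\widehat\Omega=\Omega_J\,.
$$

\noindent{\it Step 4.} With one further block, the same for all $l$, compute
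$$
\widehat\alpha_l=\widetilde\alpha+
\widehat\Omega\,\Pn\big(Z\,[Y-Z^t\widetilde\alpha]_{t_l}\big),
\qquad0\le l\le\ell\,.
$$

Repeat Steps 3 and 4 on the remaining $J+1$ blocks to get a second family
$(\widehat\alpha_l')$. Let $l(Z)$ be the smallest $l\in\{0,\ldots,\ell-1\}$ such
that $\Lambda(Z)\le2^lT$, and $l(Z)=\ell$ if there is none. Finally, put
\begin{equation}\label{defw}
w_i=\big(Y_i-Z_i^t\widehat\alpha_{l(Z_i)}\big)
\big(Y_i-Z_i^t\widehat\alpha'_{l(Z_i)}\big),\qquad i\in I\,.
\end{equation}

\begin{Proposition}\label{upper}
Let $2<b<4$. Under Assumption \ref{A}, if $p=O(n^\gamma)$, then \eqref{concl}
holds for the statistics \eqref{defw}. In particular, $\mathrm{CI}(w)$ has
asymptotic level $1-\tau$ and length $(2z+o_P(1))\sqrt{V/n}$.
\end{Proposition}

\begin{Remark}
The levels are chosen for the following reason. Clipping with $[\,\cdot\,]_t$
creates a bias of order at most $t^{-s}$. The observations with $\Lambda$ close
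to a large number $\lambda$ contribute at most $C\lambda^{-s}$ to $\E(Z\eps)$.
The product of these two orders is $n^{-1/2}$ on the hyperbola $t\lambda=T^2$,
and the proof shows that the variance is just small enough on the same hyperbola.
\end{Remark}

\begin{Remark}
The tuning depends on $n$ and $b$ only. Assumption \ref{A} becomes weaker as $b$
decreases, so if $p$ is of order $n^\theta$ with $0<\theta<1$, one may simply use
the value of $b$ for which $\gamma=\theta$. Since $\gamma\to1$ as $b\to4$, every
$\theta<1$ is allowed when Item 2 of the assumption holds with exponent 4. The
construction is designed for the asymptotic result, and we have not tried to
reduce the number of blocks.
\end{Remark}

The assumptions of Proposition \ref{upper} are in force until the end of this
section. We write
$$
k=n^\gamma=(n/T)^2\,,\qquad \rho=t_*^{-s}=n^{s-1/2}=n^{1/4-1/b},
$$
so that $d\le Ck$ and $\rho^2n^{-\kappa}=n^{-1/2}$.

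\subsection{The preliminary estimators}

The first lemma controls the bias and the variance produced by clipping. With
$b'=b/(b-1)$, let
$$
\varphi_1(t)=t^s\big\|\eps\one_{|\eps|>t^{1/4}/4}\big\|_{b'}\,,\qquad
\varphi_2(t)=t^{2s-1}\big\|\min(|\eps|,t^{1/4})\big\|_{2/\kappa}^2\,.
$$

\begin{Lemma}\label{clip}
Fix $\widetilde\sigma\in[1/2,2]$, $\delta\in\R^d$ and $t>0$. Put
$e=\eps-Z^t\delta$ and $y=|\delta|t^{1/2-s}$. Then
$$
\big|P\big(Z([e]_t-e)\big)\big|\le Ct^{-s}\big(\varphi_1(t)+y^{b-1}\big),
\qquad
\big\|P\big(ZZ^t[e]_t^2\big)\big\|\le Ct^{1-2s}\big(\varphi_2(t)+y^{b-2}\big).
$$
Moreover $\sum_{j\ge0}\varphi_1(2^jt)^2$ and $\varphi_2(t)$ tend to $0$ as
$t\to\infty$, uniformly in $n$.
\end{Lemma}

\pf{Lemma \ref{clip}}
By H\"older's inequality, the two left sides are at most $K\|[e]_t-e\|_{b'}$ and
$K^2\|[e]_t\|_{2/\kappa}^2$. With $\xi=|Z^t\delta|$,
$$
|[e]_t-e|\le|\eps|\one_{|\eps|>t^{1/4}/4}+\xi\one_{\xi>t^{1/4}/4}\,,\qquad
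|[e]_t|\le2\min(|\eps|,t^{1/4})+2\min(\xi,t^{1/4})\,.
$$
Since $b'<b<2/\kappa$, we have for all $x>0$
$$
\|\xi\one_{\xi>x}\|_{b'}\le\|\xi\|_b^{b-1}x^{2-b},\qquad
\|\min(\xi,x)\|_{2/\kappa}^2\le\|\xi\|_b^{b-2}x^{4-b}.
$$
Both bounds of the lemma follow from $\|\xi\|_b\le K|\delta|$ and the identities
\begin{equation}\label{yid}
|\delta|^{b-1}t^{(2-b)/4}=t^{-s}y^{b-1},\qquad
|\delta|^{b-2}t^{(4-b)/4}=t^{1-2s}y^{b-2}.
\end{equation}
For the last assertion, we sum a geometric series and use $b'(1+4s)=4$ to get
$$
\sum_{j\ge0}\varphi_1(2^jt)^{b'}\le C\,P\big(\eps^4\one_{256\eps^4>t}\big).
$$
We also have
$\varphi_2(t)^{1/\kappa}\le P\big(\eps^4\min(\eps^4/t,1)^{1/(2\kappa)-1}\big)$.
As $b'\le2$ and $\kappa<1/2$, the uniform integrability of $\eps^4$ concludes the
proof. \qed

\begin{Lemma}\label{pilot}
There is a deterministic sequence $\eta_n\to0$ such that, with probability
tending to 1,
\begin{equation}\label{good}
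\tfrac12\le\widetilde\sigma\le2\,,\qquad\|\Omega_0-\Id\|\le Cn^{-c},\qquad
|\widetilde\alpha-\alpha|\le\eta_n\rho\,.
\end{equation}
\end{Lemma}

\pf{Lemma \ref{pilot}}
The first assertion follows from the law of large numbers.

Consider $\Omega_0$. Since $P(|Z|^2>dn^a)\le n^{-a}$, \eqref{holder} gives
$P(ZZ^t\one_{|Z|^2\le dn^a})\succeq(1-K^2n^{-2c})\Id$. Each group contains at
least $dn^{3a}/C$ observations. We apply \eqref{chernoff} to these truncated
matrices, with $x=n^{-c}$. Outside an event of probability
$\nu d\exp(-n^{2a-2c}/C)=o(1)$, all the $G_j$ satisfy
$G_j\succeq(1-Cn^{-c})\Id$, and then $\Omega_0\preceq(1+Cn^{-c})\Id$.

In the other direction, $G_j^{-1}\succeq H_j:=(G_j+n^{-c}\Id)^{-1}$ and
$\|H_j\|\le n^c$. For $|u|=1$ we have $u^tH_ju\ge(u^tG_ju+n^{-c})^{-1}$, so
Jensen's inequality gives $\E H_j\succeq(1+n^{-c})^{-1}\Id$. By \eqref{chernoff}
with $x=n^{-c}$, the average of the $H_j$ is at least $(1-2n^{-c})\Id$ outside an
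event of probability $d\exp(-n^{a-3c}/4)$. This tends to 0 because $c<a/4$.

Finally, let $\delta_j=\widetilde\alpha_j-\alpha$ and $e=\eps-Z^t\delta_{j-1}$.
Since $P(Ze)=-\delta_{j-1}$,
$$
\delta_j=(\Id-\Omega_0)\delta_{j-1}+\Omega_0P\big(Z([e]_{t_*}-e)\big)
+\Omega_0(\Pn-P)(Z[e]_{t_*})\,.
$$
Suppose that the first two bounds of \eqref{good} hold and that
$|\delta_{j-1}|\le2$. Using Lemma \ref{clip} and $d/m\le C/t_*$, we bound the
conditional expectation of $|\delta_j|$ given the previous blocks by
$$
Cn^{-c}|\delta_{j-1}|+C\rho\big(o(1)+y^{b-1}+y^{(b-2)/2}\big),\qquad
y=|\delta_{j-1}|t_*^{1/2-s}=n^{-8c}|\delta_{j-1}|/\rho\,.
$$
By \eqref{yid}, $\rho y^{b-1}\le Cn^{-a(b-2)}|\delta_{j-1}|\le
Cn^{-c}|\delta_{j-1}|$. Separating the cases $y\le n^{-c}$ and $y>n^{-c}$, we get
$y^{(b-2)/2}\le o(1)+n^cy$. So the conditional expectation is at most
$Cn^{-c}|\delta_{j-1}|+o(\rho)$. As $|\delta_0|\le1+o_P(1)$, induction gives
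$|\delta_j|=O_P(n^{-jc})+o_P(\rho)$. Since $Jc\ge1$, we obtain
$|\delta_J|=o_P(\rho)$. \qed

\medskip
From now on we work conditionally on Steps 1 and 2, on the event \eqref{good},
and $\E$ denotes the conditional expectation. All constants and all terms
$o(\cdot)$ are uniform on this event and in $l$. For large $n$,
\begin{equation}\label{lev}
P\Lambda\le C\qquad\text{and}\qquad|Z|^2\le Ck\Lambda^{2/b}.
\end{equation}

\subsection{Estimation of the inverse Gram matrix}

\begin{Lemma}\label{omega}
For all $u,v\in\R^d$,
\begin{align}
\E|\widehat\Omega u|^2+\E|\widehat\Omega^tu|^2&\le C|u|^2,\label{om1}\\
\|\E\widehat\Omega-\Id\|&\le Cn^{-\kappa/2},\label{om2}\\
\E|u^t(\widehat\Omega-\E\widehat\Omega)v|&\le Cn^{-\kappa}|u|\,|v|\,.\label{om3}
\end{align}
\end{Lemma}

\pf{Lemma \ref{omega}}
Let $\Gamma=P(ZZ^t\one_{\Lambda\le\sqrt n})$, and write $\Gamma+E_j$ for the
empirical matrix used at iteration $j$. The matrices $E_j$ are independent,
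symmetric and centered. By \eqref{holder} and \eqref{lev},
$\|\Gamma-\Id\|\le Cn^{-\kappa/2}$. Hence $D=\Id-\Omega_0\Gamma$ has norm at most
$Cn^{-c}$. For $|u|=1$, H\"older's inequality and \eqref{lev} give
$$
\E|E_ju|^2\le\frac1mP\big((u^tZ)^2|Z|^2\one_{\Lambda\le\sqrt n}\big)
\le\frac{Ck}n\big\|\Lambda^{1-\kappa}\one_{\Lambda\le\sqrt n}\big\|_{1/\kappa}
\le Cn^{\gamma-\kappa-1/2}\le C,
$$
because $\gamma=2\kappa/(\kappa+1/2)\le\kappa+1/2$. The recursion reads
$\Omega_j=\Omega_0+(D-\Omega_0E_j)\Omega_{j-1}$, with $E_j$ independent of
$\Omega_{j-1}$. As $J$ is fixed, induction gives \eqref{om1} for every
$\Omega_j$. The recursion also gives
$$
\E\widehat\Omega=(\Id-D^{J+1})\Gamma^{-1},\qquad
\widehat\Omega-\E\widehat\Omega=-\sum_{j=1}^JD^{J-j}\Omega_0E_j\Omega_{j-1}\,.
$$
The first identity implies \eqref{om2}. By \eqref{vbe} with $q=b/2$, we have
$\E|u^tE_jv|\le Cn^{-\kappa}|u||v|$. Applying this conditionally on
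$\Omega_{j-1}$ in the second identity, we obtain \eqref{om3}. \qed

\subsection{Asymptotic normality and estimation of the variance}

\pf{Proposition \ref{upper}}
By Lemma \ref{criterion}, it suffices to prove \eqref{crit} for the sums over
$I$. Put $\delta=\widetilde\alpha-\alpha$ and $e=\eps-Z^t\delta$. We decompose
$\Delta_l=\widehat\alpha_l-\alpha$ as $A+B_l+N_l$, where
$$
A=(\Id-\widehat\Omega)\delta\,,\qquad
B_l=\widehat\Omega\,P\big(Z([e]_{t_l}-e)\big),\qquad
N_l=\widehat\Omega\,(\Pn-P)(Z[e]_{t_l})\,.
$$
Primes refer to the second family, which is an independent copy of the first.
With $f=Z^t\Delta_{l(Z)}$, we have
$$
w-\eps^2=-\eps f-\eps f'+ff'.
$$

\noindent{\it Bounds on the three components.}
Since $|\delta|=o(\rho)$ and $\rho n^{-\kappa/2}=n^{-1/4}$, Lemma \ref{omega}
gives
\begin{equation}\label{bA}
\E|A|^2=o(\rho^2)\,,\qquad\E|u^tA|\le o(n^{-1/4})|u|\,.
\end{equation}
We apply Lemma \ref{clip} at $t=t_l$. Here $t_l\ge t_*/2\to\infty$ and
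$y\le\eta_n2^{-l(1/2-s)}$. Using \eqref{om1}, and the independence of
$\widehat\Omega$ from the block of Step 4, we get
\begin{align}
(\E|B_l|^2)^{1/2}&=a_l\,2^{ls}n^{-1/4}&&\text{with }\ \sum_{l=0}^\ell
a_l^2=o(1)\,,\label{bB}\\
\E(u^tN_l)^2&\le o(v_l)|u|^2&&\text{with }\ v_l=t_l^{1-2s}/n\,.\label{bN}
\end{align}
In particular $\E|N_l|^2=o(kv_l)$. From $n=T^{4s}$ we have
\begin{equation}\label{rel}
kv_l=(2^lT)^{2s-1},\qquad\sqrt k\,v_l=2^{-l(1-2s)}n^{-1/2}.
\end{equation}
As $n\le2^\ell T<2n$, both $\sqrt{kv_\ell}$ and $2^{\ell s}n^{-1/4}$ are of order
$\rho$.

\medskip\noindent{\it The bias.} We show that
\begin{equation}\label{bias}
\E|P(w-\eps^2)|=o(n^{-1/2})\,.
\end{equation}
Let $S_l=\{l(Z)=l\}$, $\mu_l=P(Z\eps\one_{S_l})$ and
$\Gamma_l=P(ZZ^t\one_{S_l})$, so that $\sum_l\mu_l=0$ and $\sum_l\Gamma_l=\Id$.
Put $\omega_0=1$ and $\omega_l=P((\eps^4+\Lambda)\one_{S_l})$ for $l\ge1$. Then
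$\sum_l\omega_l\le C$, and $P(S_l)\le2\omega_l/(2^lT)$ for $l\ge1$. By H\"older's
inequality, $|\mu_l|\le K\omega_l^{1/4}P(S_l)^s$ for $l\ge1$. Since $s\ge1/4$,
this gives
\begin{equation}\label{mu}
|\mu_l|\le C\omega_l^{1/2}\,2^{-ls}n^{-1/4}.
\end{equation}
This also holds for $l=0$, because $\mu_0=-\sum_{l\ge1}\mu_l$. By \eqref{holder},
$\|\Gamma_l\|\le C(2^lT)^{-\kappa}$ for $l\ge1$, whence
\begin{equation}\label{Gam}
\sum_{l=0}^\ell2^{2ls}\|\Gamma_l\|\le1+CT^{-\kappa}2^{\ell/2}\le C\,.
\end{equation}

The vector $A$ cancels in $P(\eps f)=\sum_l\mu_l^t\Delta_l$. Using \eqref{bB},
\eqref{bN}, \eqref{mu}, the bound $v_l\le n^{-1/2}$ and the Cauchy--Schwarz
inequality, we obtain
$$
\E|P(\eps f)|\le Cn^{-1/2}\sum_l\omega_l^{1/2}a_l+o(n^{-1/2})\sum_l2^{-ls}
=o(n^{-1/2})\,.
$$
The same holds for $f'$. The expansion of
$P(ff')=\sum_l\Delta_l^t\Gamma_l\Delta_l'$ contains three kinds of terms.
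\begin{itemize}
\item The terms $A^t\Gamma_lA'$ add up to
$A^tA'=|\E A|^2+(\E A)^t(A'-\E A')+(A-\E A)^tA'$. By Lemma \ref{omega} and
independence, $\E|A^tA'|\le Cn^{-\kappa}|\delta|^2=o(n^{-1/2})$.
\item By \eqref{bA}, \eqref{bB} and independence, each of $A^t\Gamma_lB_l'$,
$B_l^t\Gamma_lA'$ and $B_l^t\Gamma_lB_l'$ has absolute mean at most
$o(n^{-1/2})2^{2ls}\|\Gamma_l\|$. By \eqref{Gam}, the sum over $l$ is
$o(n^{-1/2})$.
\item There remain $N_l^t\Gamma_l\Delta_l'$ and $(A+B_l)^t\Gamma_lN_l'$. We have
$\|\Gamma_l\|\le1$ and $\E(|A|^2+|B_l|^2+|N_l|^2)\le C(\rho^2+kv_l)\le Ckv_l$. By
\eqref{bN} and independence, these terms have absolute mean $o(\sqrt k\,v_l)$. By
\eqref{rel}, the sum over $l$ is $o(n^{-1/2})$.
\end{itemize}
This proves \eqref{bias}.

\medskip\noindent{\it The fluctuations.} Let $\phi$ be a function built from the
data outside $I$. Call it \emph{negligible} if $\|\phi\|_q=o_P(n^{1/2-1/q})$ for
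some fixed $q\in[1,2]$. By \eqref{vbe} and Markov's inequality, a negligible
function satisfies
$$
\sum_{i\in I}(\phi_i-P\phi)=o_P(\sqrt n)\,,\qquad
\sum_{i\in I}\phi_i^2\le\Big(\sum_{i\in I}|\phi_i|^q\Big)^{2/q}=o_P(n)\,.
$$
In view of \eqref{bias}, it remains to write $w-\eps^2$ as a sum of a fixed
number of negligible functions. Split $f=g+h$, with
$h=\sum_{l<\ell}\one_{S_l}Z^tN_l$. By \eqref{bA}--\eqref{rel},
\begin{equation}\label{bg}
\|g\|_b\le K\Big(|A|+\sum_l|B_l|+|N_\ell|\Big)=o_P(\rho)=o_P(n^{1/4-1/b})\,.
\end{equation}
Let $H(Z)$ be the expectation of $h^2$ over the blocks of Steps 3 and 4, for
fixed $Z$. It vanishes on $S_\ell$. On $S_l$ with $l<\ell$ we have
$\Lambda\le2^lT$, so \eqref{bN}, \eqref{lev} and \eqref{rel} give
$$
H\le o(v_l)|Z|^2\le o(1)\,(2^lT)^{2s-1}\Lambda^{2/b}
\le o(1)\,\Lambda^{2s-1+2/b}=o(1)\,\Lambda^{1/2}.
$$
Consequently $\|H\|_2=o(1)$. We can now treat all the products.
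\begin{itemize}
\item We have $\E\|\eps h\|_2^2\le\|\eps\|_4^2\|H\|_2=o(1)$ and, by independence,
$\E\|hh'\|_2^2=\|H\|_2^2=o(1)$. So $\eps h$, $\eps h'$ and $hh'$ are negligible,
with $q=2$.
\item Let $1/q=1/4+1/b$. By \eqref{bg} and H\"older's inequality, $\eps g$ and
$\eps g'$ are negligible with this $q$. By Jensen's inequality, the conditional
expectation of $\|g'h\|_q^q$ given the second family is at most
$P(|g'|^qH^{q/2})\le\|g'\|_b^q\|H\|_2^{q/2}$. So $g'h$ is negligible, and so is
$gh'$.
\item By \eqref{bg}, $gg'$ is negligible, with $q=b/2$.
\end{itemize}
Thus \eqref{crit} holds, and the proof is complete. \qed

\section{Optimality of the conditions on the dimension}\label{Sec5}

This section gives the converses of Propositions \ref{plugin} and \ref{upper}.
Both rely on one family of laws, in which a rare subpopulation has larger
covariates and a larger error.

\subsection{A family of Gaussian mixtures}

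Let $p\ge2$, $\pi\in(0,1)$, $M,L>0$, and $v\in\R^{p-1}$ with $|v|\le1/2$. Let $B$
be a Bernoulli variable with parameter $\pi$. Given $B$, let $G\in\R^{p-1}$ and
$\xi\in\R$ be jointly Gaussian, each of them standard, with
$\Cov(G,\xi\,|\,B)=Bv$. Let $U$ be standard Gaussian and independent of
$(B,G,\xi)$. We denote by $P_v$ the law of $(Y,X)$, where
$$
X=(U,M^BG^t)^t,\qquad Y=U+L^B\xi\,.
$$
The law of $X$ does not depend on $v$. With $m_2=1-\pi+\pi M^2$, a direct
computation gives
\begin{equation}\label{Rv}
\eps=L^B\xi-\frac{\pi ML}{m_2}M^Bv^tG\,,\qquad
R^2=\frac{1+(\pi ML)^2|v|^2/m_2}{2-\pi+\pi L^2}\,.
\end{equation}

\begin{Lemma}\label{family}
If $\pi$, $\pi M^2$ and $\pi L^4$ tend to $0$ and $\pi M^b\le1$, then the laws
$P_v$ form a $b$-admissible sequence, for any choice of $v=v_n$.
\end{Lemma}

\pf{Lemma \ref{family}}
The vector $G$ is independent of $B$, and we have $\E M^{bB}\le2$ and
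$\|M^B-1\|_2\to0$. This gives Item 2 of Assumption \ref{A}. Next,
$\|L^B-1\|_4\to0$ and
$$
(\pi ML)^4\,\E M^{4B}\le\pi(\pi L^4)(\pi M^2)^2+(\pi L^4)(\pi M^2)^4\to0\,.
$$
Hence $\|Y-U-\xi\|_4\to0$ and $\|\eps-\xi\|_4\to0$. This gives Item 1, as well as
$R^2\to1/2$ and $V\to1/2$. \qed

\medskip
We shall use these laws along a subsequence. For the other values of $n$ we take
$Y=X^{(1)}+\xi$ with $(X,\xi)$ standard Gaussian.

\subsection{A lower bound for all procedures}

\begin{Proposition}\label{lower}
Let $2\le b<4$, and suppose that $p_n/n^\gamma$ is unbounded.
\begin{enumerate}
\item For any estimators $\widehat r_n$, there is a $b$-admissible sequence along
which $\sqrt n(\widehat r_n-R^2)$ is not bounded in probability.
\item Let $\tau<1/2$. If some intervals have asymptotic coverage at least
$1-\tau$ along every $b$-admissible sequence, then their length is not
$O_P(n^{-1/2})$ along one of these sequences.
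\end{enumerate}
Both assertions remain true if the procedure may use the law of $X$.
\end{Proposition}

\pf{Proposition \ref{lower}}
We use the classical comparison with a mixture over random signs (see
\cite{IS}). Let $k=\min(p-1,n)$. As $\gamma<1$, we may work along a subsequence
on which $x=k/n^\gamma\to\infty$. Choose
$$
\omega=x^{-s/3},\qquad\pi=\frac{\omega\sqrt k}n\,,\qquad
M=(\omega/\pi)^{1/b},\qquad L=(\omega/\pi)^{1/4}.
$$
Then $\pi\le\pi M^2\le\pi M^b=\pi L^4=\omega\to0$, and Lemma \ref{family}
applies. Let $\mathcal V$ be the set of vectors whose first $k$ coordinates are
$\pm1/(2\sqrt k)$ and whose other coordinates vanish. By \eqref{Rv}, $R^2$ takes
a value $r_0$ under $P_0$ and a common value $r_1$ under the laws $P_v$,
$v\in\mathcal V$, with
\begin{equation}\label{gap}
\sqrt n\,(r_1-r_0)\sim\frac{\sqrt n}8(\pi ML)^2
=\frac{\sqrt n}8\,\omega^2\Big(\frac{\sqrt k}n\Big)^{2s}
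=\frac{x^{s/3}}8\longrightarrow\infty\,.
\end{equation}

If $\phi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$, and
$\|\Sigma_1-\Id\|$ and $\|\Sigma_2-\Id\|$ are at most $1/2$, a Gaussian integral
gives
$$
\int\frac{\phi_{\Sigma_1}\phi_{\Sigma_2}}{\phi_{\Id}}
=\det\big(\Id-(\Sigma_1-\Id)(\Sigma_2-\Id)\big)^{-1/2}.
$$
For the laws of $(G,\xi)$ given $B=1$ associated with $v$ and $v'$, this equals
$(1-v^tv')^{-1}$. Let $\overline P$ be the average of $P_v^{\otimes n}$ over
$\mathcal V$. Observing the $B_i$ can only increase the $\chi^2$ divergence.
Hence, for $v,v'$ independent and uniform on $\mathcal V$,
$$
1+\chi^2(\overline P,P_0^{\otimes n})
\le\E\Big(1+\frac{\pi\,v^tv'}{1-v^tv'}\Big)^n
\le\E\exp\Big(\frac43n\pi|v^tv'|\Big)=\E e^{\omega|W|/3},
$$
where $W$ is a sum of $k$ independent signs divided by $\sqrt k$. By Jensen's
inequality, the right side is at most $(2\sqrt e)^{\omega/3}$, which tends to 1.
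So the total variation distance between $\overline P$ and $P_0^{\otimes n}$ tends
to 0.

It follows that any estimator has error at least $(r_1-r_0)/2$ with probability
at least $1/2-o(1)$, under $P_0$ or under one of the $P_v$. Selecting such a law
for each $n$, and using \eqref{gap}, proves Item 1.

In Item 2, the coverage is at least $1-\tau-o(1)$ uniformly over
$v\in\mathcal V\cup\{0\}$, since the worst $v$ can be selected for each $n$.
Under $P_0$, the interval thus contains both $r_0$ and $r_1$ with probability at
least $1-2\tau-o(1)$. We conclude by \eqref{gap}. \qed

\medskip
Propositions \ref{plugin} (for $b=2$), \ref{upper} and \ref{lower} together give
the result announced in the introduction.

\begin{Corollary}\label{main}
Let $2\le b<4$ and $0<\tau<1/2$. For any sequence of dimensions $(p_n)$, the
following statements are equivalent.
\begin{enumerate}
\item $p_n=O\big(n^{(4b-8)/(3b-4)}\big)$.
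\item Some estimator of $R^2$ is $\sqrt n$-consistent along every $b$-admissible
sequence.
\item Some interval has asymptotic coverage at least $1-\tau$ and length
$O_P(n^{-1/2})$ along every $b$-admissible sequence.
\item Some interval has asymptotic coverage exactly $1-\tau$ and length
$(2z+o_P(1))\sqrt{V/n}$ along every $b$-admissible sequence.
\end{enumerate}
\end{Corollary}

\begin{Remark}
The order 4 in Assumption \ref{A} cannot be lowered, for $Y$ or for $\eps$, even
when $p=1$. Let $b\le q<4$, and start from $Y=X+\xi$ with $(X,\xi)$ standard
Gaussian. With probability $1/(n\log n)$, replace $(X,Y)$ by $\pm n^{1/q}(1,1)$,
or alternatively by $\pm n^{1/q}(1,0)$, the sign being uniform. The $q$th powers
of $|X|$, $|Y|$ and $|\eps|$ remain uniformly integrable. So does $\eps^4$ in the
first case, and $Y^4$ in the second. The law of the sample moves by at most
$1/\log n$ in total variation, whereas $R^2$ moves by an amount of order
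$n^{2/q-1}/\log n\gg n^{-1/2}$. If instead $Y$ and $\eps$ are assumed to have
more than four moments, Proposition \ref{upper} still applies, but we have not
determined the exact threshold for such smaller classes.
\end{Remark}

\subsection{The limit of the empirical coefficient}

\begin{Proposition}\label{fail}
Let $2\le b<4$. If $p_n=o(n)$ and $p_n/n^\kappa$ is unbounded, there is a
$b$-admissible sequence for which
$\liminf_n\Pr\big(R^2\in\mathrm{CI}(\widehat\eps^{\,2})\big)=0$.
\end{Proposition}

\begin{Remark}
Since $\kappa<1/2$, this failure already occurs for some $p=o(\sqrt n)$. The
usual adjustment of $\widehat R^2$ for degrees of freedom is then
$o(n^{-1/2})$, and it does not help. Nor is misspecification the cause:
$\E(\eps\,|\,X)=0$ in the example below.
\end{Remark}

\pf{Proposition \ref{fail}}
We work along a subsequence on which $x=p/n^\kappa\to\infty$. Take $v=0$ and
$$
\omega=x^{-1/4},\qquad\pi=x/n\,,\qquad M^2=\omega n/p\,,\qquad L^4=\omega/\pi\,.
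$$
As $x\le p=o(n)$, we have $\pi\to0$ and $\pi M^2\le\omega$. Moreover
$\pi M^b=x(\omega/x)^{b/2}\le1$, so Lemma \ref{family} applies. The number of
indices with $B_i=1$ is $(1+o_P(1))x$.

Let $\mathbb G$ be the matrix with rows $M^{B_i}G_i^t$. By the bound on Gaussian
singular values, its rows with $B_i=1$ form a matrix of squared norm
$O_P(M^2p)=o_P(n)$, and $\|\mathbb G\|^2=O_P(n)$. Given the $B_i$ and the
$\eps_i$, the vector $\sum_iM^{B_i}\eps_iG_i$ is centered Gaussian with
covariance $(\sum_iM^{2B_i}\eps_i^2)\Id$. Its squared norm is therefore at least
$$
(1-o_P(1))\,p\,xM^2L^2=(1-o_P(1))\,x^{1/8}n^{3/2}.
$$
Define $f_i$ and $Q$ as in the proof of Proposition \ref{plugin}. The columns of
$\mathbb G$ are columns of the design matrix, so
$Q\ge|\sum_iM^{B_i}\eps_iG_i|^2/\|\mathbb G\|^2$. Hence $Q/\sqrt n\to\infty$ in
probability.

We next bound the diagonal entries $h_{ii}$ of the hat matrix. The observations
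with $B_i=0$ have standard Gaussian covariates, and $p=o(n)$. Their empirical
second moment matrix is $\Id+o_P(1)$ in operator norm and their mean has norm
$o_P(1)$. Thus $\sum_iZ_iZ_i^t\succeq(1-o_P(1))\,n\,\Id$. Moreover
$\max_i|Z_i|^2=O_P(p+\log n+M^2p)=o_P(n)$. So $\max_ih_{ii}=o_P(1)$. Since
$f_i^2\le h_{ii}Q$, we get $\sum_if_i^4=o_P(Q^2)$, and
$$
S_Y^2\sqrt{n\widehat V(\widehat\eps^{\,2})}
\le\Big(\sum_i\widetilde Y_i^4\Big)^{1/2}
+\Big(\sum_i(\eps_i-f_i)^4\Big)^{1/2}=O_P(\sqrt n)+o_P(Q)=o_P(Q)\,.
$$
On the other hand, \eqref{identity}, with $\psi_i$ multiplied by $\Var(Y)$, gives
$nS_Y^2(\widehat R^2-R^2)=Q+O_P(\sqrt n)$. Therefore
$\sqrt n(\widehat R^2-R^2)/\widehat V(\widehat\eps^{\,2})^{1/2}\to\infty$ in
probability along the subsequence, and the coverage tends to 0. \qed

\end{document}
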